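\documentclass[12pt, hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\integers}{\mathbf{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newtheorem{theorem}{Theorem}

\title{Replicating Monotonic Payoffs of Many Assets:\\ Tolerance and Capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angeris, Evans, and Chitra showed that a monotonic payoff of one price can be replicated, without an oracle, by the num\'eraire reserve of a constant function market maker (CFMM). We extend this to any number $n$ of prices and find the order of the capital required. Every nonnegative monotonic payoff satisfying an integrability condition is replicated by a single fee-free CFMM, up to a relative error $\eps$ in the prices. For fixed $n$ and a price range of logarithmic width $L\in[3,\infty]$, the worst-case capital is of order $\min\{L/\eps,\eps^{1-n}\}$ times a natural one-asset benchmark, with matching upper and lower bounds. The error cannot always be removed when $n\ge2$. We also characterize the monotonic payoffs that can be replicated exactly at all prices, and identify the cheapest CFMM for each.
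\end{abstract}

\section*{Introduction}
A constant function market maker (CFMM) holds reserves of several assets and accepts any trade that keeps these reserves in a fixed convex set. Arbitrageurs move the reserves to the point of this set that is cheapest at market prices. The amount of num\'eraire in the pool is thus a function of prices that the contract never reads. A claim on this one reserve is a derivative that needs no oracle and is backed by the pool itself. This paper asks which derivatives on several assets arise in this way, and how much capital the pool must hold.

\paragraph{Previous work.}
Angeris, Evans, and Chitra~\cite{AEC21} introduced this construction for one risky asset. They showed that it produces any nonnegative monotonic payoff, subject to a growth condition when the price range is unbounded, and they gave the trading function. Sterrett, Jepsen, and Kim~\cite{SJK22} use claims on single reserves to build binary options. Later work describes such pools by demand curves~\cite{MMR23} or liquidity profiles~\cite{RTW26}, again for one risky asset. For many assets, the possible values of the \emph{whole} pool are known to be the nonnegative, nondecreasing, concave functions~\cite{AEC23,ACD23}. Prescribing a \emph{single} reserve is a version of the integrability problem for incomplete demand systems~\cite{LH89}. We know of no earlier result on replicating general monotonic payoffs of several prices in this way, or on the capital needed to do so.

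\paragraph{Comparisons and this work.}
With one risky asset, a monotonic payoff automatically gives a concave portfolio value. With several it does not, and the pool must also make a market between the risky assets to restore concavity. For some payoffs no finite amount of capital achieves this exactly. We show that an arbitrarily small tolerance $\eps$ in the prices removes the obstruction, provided a certain integral of the payoff is finite. (No such condition is needed when prices are bounded and bounded away from zero.) Our main result, Theorem~\ref{thm:main}, determines the worst-case capital up to constants that depend only on the number $n$ of risky assets. It is of order $\eps^{1-n}$ on an unbounded price range and, for $n\ge2$, of order $1/\eps$ on a fixed range of logarithmic width $3\le L<\infty$. The setting of~\cite{AEC21} is the case $n=1$, the only one in which the cost stays bounded as $\eps\downarrow0$.

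\paragraph{Techniques.}
As in~\cite{AEC21}, we split a payoff into cash-or-nothing options and recover the trading function by the conjugacy of~\cite{AEC23}. What remains is to approximate a monotonic homogeneous function by a difference of two small concave functions. Cepedello Boiso~\cite{Cep98} studied such approximations for Lipschitz functions, with trees as the obstruction, and martingale criteria for differences of convex functions appear in~\cite{KKV08}. We also use three standard tools: suprema of min-type functions~\cite{Rub00}, the alcove triangulation~\cite{LP07}, and the cancellation of kinks along whole hyperplanes (see~\cite{BGH24}). The new steps are a localized cancellation, whose cost does not depend on the price range, and a recursive construction showing that this cost is optimal.

\paragraph{Summary.}
We state the results in~\S\ref{sec:replicating} and construct the trading function in~\S\ref{sec:trading}. The upper and lower bounds are proved in~\S\ref{sec:upper} and~\S\ref{sec:lower}. Examples follow in~\S\ref{sec:examples}, and extensions and limitations in~\S\ref{sec:discussion}. Appendix~\ref{app:exact} proves the results on exact replication.

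\section{Replicating payoffs}\label{sec:replicating}
There are $n$ risky assets, with prices $p\in\reals^n_{++}$ in terms of a num\'eraire. A \emph{monotonic payoff} is a function $f:\reals^n_{++}\to\reals_+$ that is nondecreasing in each price. We assume no continuity, and write $f^-(p)$ and $f^+(p)$ for the limits of $f(tp)$ as $t\uparrow1$ and $t\downarrow1$. \emph{Homogeneous} always means positively homogeneous of degree one, $\ones$ is the all-ones vector, and $\ind$ denotes an indicator.

\paragraph{Market makers.}
Following~\cite{ACD23}, a (fee-free) CFMM is a nonempty, closed, convex, upward closed set $S\subseteq\reals_+\times\reals^n_+$ of reserves $(R_0,R)$, where $R_0$ is the amount of num\'eraire. A function $\psi$ is a \emph{trading function} for $S$ if $S$ is the set of nonnegative reserves with $\psi\ge0$. At prices $p$, arbitrage leaves the pool at a minimizer in
\begin{equation}\label{eq:value}
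V(p)=\min_{(R_0,R)\in S}\,(R_0+p^TR).
\end{equation}
The \emph{portfolio value} $V$ is nonnegative, nondecreasing, and concave, and $V(p)$ is the capital needed to open the pool at prices $p$.

We say the CFMM \emph{replicates $f$ with tolerance $\eps$} on a set $D$ if, for every $p\in D$, every minimizer in~\eqref{eq:value} satisfies
\[
f^-(p)\le R_0\le f^+(e^\eps p).
\]
Replication is \emph{exact} if this holds with $\eps=0$. The one-sided limits account for ties at jumps of $f$, which occur even for $n=1$.

\paragraph{Benchmarks.}
Define
\[
V_f(p)=\int_0^1f(p/s)\,ds,\qquad H_f(p)=\int_0^\infty f(p/s)\,ds.
\]
By monotonicity, each is finite either everywhere or nowhere. We have $V_f\le H_f$, with equality where $f(p)=0$, and $H_f$ is homogeneous. For $n=1$, let $g(p)=\int_p^\infty df(q)/q$ be the replication cost of~\cite{AEC21}. Integration by parts shows that $V_f$ is their portfolio value $f(p)+pg(p)$ and that, if $f$ vanishes at $0$, then $H_f(p)=pg(0)$ is the value of the largest risky reserve. For general $n$, then, $H_f(p)$ is this one-asset cost computed as if all prices moved in proportion.

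\paragraph{Main results.}
We consider price ranges $D=(\alpha,\beta)^n$ with $0\le\alpha<\beta\le\infty$, and set $L=\log(\beta/\alpha)$, which may be infinite.

\begin{theorem}\label{thm:main}
For each $n\ge1$ there are constants $c_n,C_n>0$ with the following property. Let $0<\eps\le1$ and $3\le L\le\infty$, and set
\[
K=\min\{L/\eps,\ \eps^{1-n}\}.
\]
\begin{enumerate}
\item[(a)] Every monotonic payoff $f$ with $H_f$ finite is replicated with tolerance $\eps$ on $D$ by a CFMM with $V(p)\le C_nKH_f(p)$ for all $p\in D$.
\item[(b)] There are a monotonic payoff $f$ with values in $\{0,1\}$ and a price $p\in D$ with $f(p)=0$ and $H_f(p)=1$, such that every CFMM replicating $f$ with tolerance $\eps$ on $D$ has $V(p)\ge c_nK$.
\end{enumerate}
\end{theorem}

To describe exact replication when $V_f$ is finite, let
\begin{equation}\label{eq:hstar}
h^\star(p)=\sup\ \mathbf{E}\sum_{k=0}^{N-1}s_k\big(V_f(P_{k+1}/s_k)-V_f(P_k/s_k)\big).
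\end{equation}
The supremum is over all $N\ge0$, all martingales $p=P_0,\dots,P_N$ in $\reals^n_{++}$ on finite filtered probability spaces, and all adapted $s_k>0$.

\begin{theorem}\label{thm:exact}
Let $f$ be a monotonic payoff.
\begin{enumerate}
\item[(a)] It can be replicated exactly on $\reals^n_{++}$ if, and only if, $V_f$ and $h^\star$ are finite. In that case one such CFMM has $V=V_f+h^\star$, and every other has at least this value at every price.
\item[(b)] If $f$ is quasiconcave and $V_f$ is finite, then $h^\star=0$.
\item[(c)] If $f$ is a difference of two convex functions on $\reals^n_{++}$, it can be replicated exactly on $(\alpha,\beta)^n$ whenever $0<\alpha<\beta<\infty$.
\item[(d)] For each $n\ge2$, some monotonic payoff with values in $\{0,1\}$ cannot be replicated exactly on $(1/4,2)^n$ by any CFMM.
\end{enumerate}
\end{theorem}

Every monotonic function of one variable is quasiconcave, so parts (a) and (b) contain the replication theorem of~\cite{AEC21}.

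\subsection{Portfolio values and trading functions}\label{sec:trading}
We first relate the num\'eraire reserve to the portfolio value, in both directions.

\paragraph{Portfolio value.}
Take any CFMM, and let $R_0(p)$ be the num\'eraire reserve of any minimizer at $p$. The function $s\mapsto sV(p/s)=\min_S(sR_0+p^TR)$ is concave and has $R_0(p/s)$ as a supergradient at $s$. Hence
\begin{equation}\label{eq:ray}
bV(p/b)-aV(p/a)=\int_a^bR_0(p/s)\,ds,\qquad 0<a<b.
\end{equation}

\paragraph{Trading function.}
Conversely, let $f$ be a monotonic payoff and $E\subseteq\reals^n_{++}$ be open and convex. Suppose $V:E\to\reals$ is concave and nondecreasing, and that
\begin{equation}\label{eq:local}
sV(p/s)-V(p)=\int_1^sf(p/r)\,dr
\end{equation}
for each $p\in E$ and all $s$ near $1$. We claim that the CFMM with trading function
\begin{equation}\label{eq:psi}
\psi(R_0,R)=\inf_{p\in E}\,\big(R_0+p^TR-V(p)\big)
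\end{equation}
has portfolio value $V$ on $E$ and replicates $f$ exactly there.

Fix $p\in E$, and suppose $\psi(R_0,R)\ge0$ and $R_0+p^TR=V(p)$. Then $sR_0+p^TR\ge sV(p/s)$ near $s=1$, with equality at $s=1$. Comparing one-sided derivatives and using~\eqref{eq:local} gives $f^-(p)\le R_0\le f^+(p)$. It remains to find nonnegative reserves of this kind. Let $R$ be a supergradient of $V$ at $p$ and let $R_0=V(p)-p^TR$. Then $\psi(R_0,R)=0$, and $R\ge0$ because $V$ is nondecreasing. Finally $R_0\ge f^-(p)\ge0$, which proves the claim.

Since $sV_f(p/s)=\int_0^sf(p/r)\,dr$, condition~\eqref{eq:local} holds for $V=V_f+h$ whenever $h$ is homogeneous. To replicate $f$, it therefore suffices to find a homogeneous, nondecreasing $h$ for which $V_f+h$ is concave.

\paragraph{Discussion.}
When $\alpha>0$, the assumption that $H_f$ is finite excludes no payoff that can be replicated. Indeed, we may replace $f$ by zero outside $(\alpha,\infty)^n$ and, if $\beta<\infty$, cap each of its arguments at $\beta$. This lowers $f$ without changing it on $D$, so replicating the new payoff replicates the old one with the same tolerance. If $\beta<\infty$, the new $H_f$ is always finite. If $\beta=\infty$, it is finite exactly when $V_f$ is. The latter condition is necessary: letting $a\downarrow0$ with $b=1$ in~\eqref{eq:ray} gives $V\ge V_f$ on $D$, for any tolerance.

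\subsection{Replication costs: upper bound}\label{sec:upper}
We now prove Theorem~\ref{thm:main}(a). Throughout, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

Let $\Gamma$ be the set of vectors whose entries are integer powers of $e^\eps$. A \emph{grid function} is a finite function of the form
\begin{equation}\label{eq:grid}
\sigma(p)=\sup_{a\in A}\,\min_i\,p_i/a_i,\qquad \emptyset\ne A\subseteq\Gamma.
\end{equation}
It is positive, nondecreasing, and homogeneous. A \emph{correction} for $\sigma$ on an open convex cone $E\subseteq\reals^n_{++}$ is a homogeneous, nondecreasing $h:E\to\reals_+$ such that both $h$ and $h+\sigma$ are concave. We will show that every grid function has corrections satisfying
\begin{align}
h&\le C(L/\eps)\,\sigma &&\text{on } E=\{p\in\reals^n_{++}\mid p_i<e^Lp_j\text{ for all }i,j\},\text{ if }L<\infty,\label{eq:bounded}\\
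h&\le C\eps^{1-n}\sigma &&\text{on } E=\reals^n_{++}.\label{eq:unbounded}
\end{align}
Both cones contain $D$.

\paragraph{Reduction to grid functions.}
Assume these bounds, and use the cone that gives the smaller one. Let $\tilde f(p)$ be the value of $f$ after each $p_i$ is rounded up to a power of $e^\eps$. Then $f(p)\le\tilde f(p)\le f(e^\eps p)$. So $H_{\tilde f}\le e^\eps H_f$, and it is enough to replicate $\tilde f$ exactly.

For $r>0$, define $\sigma_r$ by~\eqref{eq:grid} with $A=\{a\in\Gamma\mid f(e^\eps a)>r\}$. Then $\tilde f(p)>r$ exactly when $\sigma_r(p)>1$. The cash-or-nothing payoff $\ind\{\sigma_r>1\}$ has benchmarks $\min\{\sigma_r,1\}$ and $\sigma_r$. In particular $r\sigma_r\le H_{\tilde f}$, so $\sigma_r$ is finite and has a correction $h_r\le CK\sigma_r$. (If $A$ is empty, set $\sigma_r=h_r=0$.) The function
\begin{equation}\label{eq:digital}
\min\{\sigma_r,1\}+h_r=\min\{\sigma_r+h_r,\ 1+h_r\}
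\end{equation}
is concave on $E$.

Let $f^{(N)}=2^{-N}\sum_r\ind\{\tilde f>r\}$ and $h^{(N)}=2^{-N}\sum_rh_r$, where $r$ runs over the multiples of $2^{-N}$ in $(0,N]$. Then $V_{f^{(N)}}+h^{(N)}$ is concave, $h^{(N)}\le CKH_{\tilde f}$, and $f^{(N)}\uparrow\tilde f$. The function $h=\liminf_Nh^{(N)}$ is homogeneous and nondecreasing. A lower limit of concave functions is concave, so $V=V_{\tilde f}+h$ is concave by monotone convergence. The trading function~\eqref{eq:psi} now replicates $\tilde f$ exactly on $E$, and $V\le CKH_f$ because $K\ge1$.

It remains to prove~\eqref{eq:bounded} and~\eqref{eq:unbounded}. If $n=1$, then $\sigma$ is linear and $h=0$ works, so let $n\ge2$. A pointwise infimum of corrections is a correction. We may therefore fix $q\in E$ and look for a correction that satisfies the required bound \emph{at the single point $q$}.

\paragraph{Alcoves.}
We use coordinates $x_i=\log p_i$, keeping the same names for functions, and write $\partial_k=\partial/\partial x_k$. Concavity and homogeneity still refer to $p$. Monotonicity and homogeneity give
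\begin{equation}\label{eq:lip}
\sigma(y)\le e^{\|y-x\|_\infty}\sigma(x).
\end{equation}

The hyperplanes $x_i-x_j\in\eps\integers$, for $i\ne j$, cut $\reals^n$ into closed cells called \emph{alcoves}. They are hyperplanes in $p$ as well. Each alcove is invariant under translation along $\ones$. For any fixed $i$, an alcove is specified by the integer parts of the numbers $(x_k-x_i)/\eps$ and the order of their fractional parts. Its section by a hyperplane $x_i=\text{const}$ is thus a simplex of volume $\eps^{n-1}/(n-1)!$ inside a cube of side $\eps$.

A \emph{piece} of \emph{index} $i$ is a function $\ell=e^{-\eps m}p_i$ with $m\in\integers$. In the interior of an alcove, the pieces have distinct values, in a fixed order, and these values accumulate only at $0$ and $\infty$. So the supremum in~\eqref{eq:grid} is attained, and $\sigma$ equals a single piece on the whole alcove. We call the index of this piece the index of the alcove.

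\paragraph{Testing concavity.}
The second derivative of a function $\varphi$ of $p$ in the direction $(p_1u_1,\dots,p_nu_n)$ is
\[
Q_\varphi(u)=\sum_{j,k}(\partial_j\partial_k\varphi)\,u_ju_k-\sum_k(\partial_k\varphi)\,u_k^2.
\]
If $\varphi$ is homogeneous, its Hessian in $p$ annihilates $p$, so
\begin{equation}\label{eq:shift}
Q_\varphi(u+t\ones)=Q_\varphi(u)\quad\text{for all }t.
\end{equation}
Let $\varphi$ be continuous and agree with a smooth function on each alcove. We say it has \emph{concave kinks} if its derivative along a path never jumps upward when the path crosses the relative interior of a facet. If $\varphi$ has concave kinks and $Q_\varphi\le0$ inside the alcoves, throughout $E$, then it is concave on $E$. Indeed, it is concave along each segment in $p$ that meets the hyperplanes one at a time and transversally, and such segments are dense.

Since $Q_\sigma=0$ inside alcoves, both constructions have two steps. We find $\theta\ge0$ such that $\theta$ and $\theta+\sigma$ have concave kinks, and then add a smooth concave function that offsets $Q_\theta$.

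\paragraph{Bounded price ratios.}
To prove~\eqref{eq:bounded}, set
\[
\mu_i=\sigma(q)\,p_i/q_i,\qquad \Lambda=\sum_i\mu_i,\qquad G=\Big(\prod_i\mu_i\Big)^{1/n}.
\]
Note that $\sigma\le\max_i\mu_i\le\Lambda$. Let $b$ be the $\eps$-periodic function equal to $(t-\eps/2)^2/\eps$ for $t\in[0,\eps]$, and let
\[
\theta=\Lambda\sum_{i<j}b(x_i-x_j).
\]
When we cross a facet on which $x_i-x_j$ is constant, in the direction of increasing $x_i-x_j$, the gradient of $\theta$ in $x$ jumps by $-2\Lambda(e_i-e_j)$. The gradient of $\sigma$ is $\sigma e_k$ on an alcove of index $k$. Its jump is normal to the facet, so it is $0$ or $\pm\sigma(e_i-e_j)$. Hence $\theta$ and $\theta+\sigma$ have concave kinks. Inside alcoves we have $|b|,|b'|\le1$ and $b''=2/\eps$, which gives
\[
0\le\theta\le C\Lambda,\qquad|\partial_k\theta|\le C\Lambda,\qquad Q_\theta(u)\le C\Lambda\|u\|_2^2/\eps.
\]

Now let $B=\Lambda^{1-1/L}G^{1/L}$. On $E$ we have $\mu_i\le e^{2L}\mu_j$, so $e^{-2L}\Lambda/n\le G\le\Lambda$ and $c\Lambda\le B\le\Lambda$. If $\ones^Tu=0$, then $Q_G(u)=-G\|u\|_2^2/n$. As $B$ is a concave function of $(\Lambda,G)$ and $\Lambda$ is linear in $p$, the chain rule gives, for such $u$,
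\[
Q_B(u)\le\frac{B}{LG}\,Q_G(u)=-\frac{B}{nL}\|u\|_2^2.
\]
Also $\partial_kB\ge B/(nL)$. By~\eqref{eq:shift}, the function $h=\theta+C(L/\eps)B$ is a correction on $E$ once $C$ is large enough. Since $\Lambda(q)=n\sigma(q)$, it satisfies~\eqref{eq:bounded} at $q$.

\paragraph{Unbounded prices: cancelling kinks.}
For~\eqref{eq:unbounded} we cancel kinks only where they occur. Let $\Omega_\ell$ be the union of the alcoves on which $\sigma=\ell$. Equivalently, $\Omega_\ell$ is the closure of the interior of $\{\sigma=\ell\}$. Let $\Omega^k$ be the union of the alcoves of index $k$, which is a closed set. For each unordered pair $w=\{\ell,\ell'\}$ of pieces with different indices, put $Z_w=\Omega_\ell\cap\Omega_{\ell'}$.

Fix a smooth probability density $\rho$ supported in $[-1,1]^n$. Let $\chi_w$ be the convolution, in $x$, of $\rho$ with the indicator of $Z_w+[-2,2]^n$, and define
\[
\theta_w=\chi_w\min\{\ell,\ell'\},\qquad\theta=\sum_w\theta_w.
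\]
The cutoff $\chi_w$ equals one near $Z_w$ and vanishes outside $Z_w+[-3,3]^n$. It is invariant under translation along $\ones$, so $\theta_w$ is homogeneous. Since $\ell=\ell'=\sigma$ on $Z_w$, inequality~\eqref{eq:lip} gives $\ell,\ell'\le e^6\sigma$ on the support of $\chi_w$. Inside alcoves, therefore, $\theta_w$ and its first and second derivatives in $x$ are bounded by $C\sigma$.

Each alcove meets $Z_w$ for at most $2n^2$ pairs $w$. To see this, let $\ell_0$ be the piece of the alcove. If $\Omega_\ell$ meets the alcove, then $\ell=\ell_0$ somewhere on it. Each difference $x_i-x_j$ varies by at most $\eps$ on an alcove, so at most two pieces of each index have this property. In particular, the sum defining $\theta$ is locally finite.

Consider a point in the relative interior of a facet. Near it, $\theta_w$ is smooth unless the facet lies in $\{\ell=\ell'\}$, and in that case its kink is concave because $\chi_w\ge0$. If $\sigma$ equals different pieces $\ell,\ell'$ on the two sides, they agree on the facet, so their indices differ and the facet lies in $Z_w$ for $w=\{\ell,\ell'\}$. Near the point, $\sigma$ is then $\max\{\ell,\ell'\}$ or $\min\{\ell,\ell'\}$, and $\sigma+\theta_w$ is $\ell+\ell'$ or $2\min\{\ell,\ell'\}$. It follows that $\theta$ and $\theta+\sigma$ have concave kinks.

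\paragraph{Unbounded prices: the curvature created.}
The key point is that the cutoffs create curvature only in directions in which $\sigma$ varies nearby. Fix $x$ in the interior of an alcove and let $X=x+[-4,4]^n$. Call $k$ \emph{relevant} for $w$ if $Z_w\cap\Omega^k$ meets $X$. We claim that $\theta_w$ does not depend on the $k$th coordinate near $x$ if $k$ is not relevant.

If $k$ is the index of $\ell$ or of $\ell'$, then $Z_w\subseteq\Omega^k$. So $Z_w$ misses $X$, and $\theta_w$ vanishes near $x$. Otherwise, take $z\in Z_w\cap X$. Some open cube around $z$ misses $\Omega^k$. On this cube none of $\sigma$, $\ell$, $\ell'$ depends on the $k$th coordinate, so membership in $Z_w$ does not either. Each segment in $X$ parallel to $e_k$ thus meets $Z_w$ in a set that is both closed and relatively open, and so lies in $Z_w$ or misses it. It follows that, on $x+[-2,2]^n$, the indicator of $Z_w+[-2,2]^n$ does not depend on the $k$th coordinate. The same then holds for $\chi_w$ on $x+[-1,1]^n$, which proves the claim.

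By the claim, $Q_{\theta_w}(u)\le C\sigma(x)\sum_ku_k^2$ at $x$, with the sum taken over relevant $k$ only. Let $N_k$ be the number of alcoves of index $k$ that meet $X$. Then $k$ is relevant for at most $2n^2N_k$ pairs, and every pair with $\theta_w(x)\ne0$ has a relevant index. Summing over $w$ gives
\begin{equation}\label{eq:created}
Q_\theta(u)\le C\sigma(x)\sum_kN_ku_k^2,\qquad\theta(x)\le C\sigma(x)\sum_kN_k.
\end{equation}

Let $Y_i=\{y\in\reals^n\mid y_i=0\}$. By translation along $\ones$, an alcove that meets $X$ has a point in $x+Y_i$ within distance $8$ of $x$ in the maximum norm. Its whole section by $x+Y_i$ then lies in $x+[-9,9]^n$. Comparing volumes gives $\sum_kN_k\le C\eps^{1-n}$. So $\theta\le C\eps^{1-n}\sigma$, and by continuity this holds everywhere.

\paragraph{Unbounded prices: offsetting the curvature.}
We now build a concave function whose curvature is proportional to the same counts $N_k$. With $\mu_i$ as before, define
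\[
\tau_i=\min\{\sigma,\ e^{10}\mu_i\},\qquad B_i(x)=\int_{Y_i}\tau_i(x+y)\,\kappa(y)\,dy,
\]
where $\kappa$ is the probability density on $Y_i$ proportional to $\exp\big(-\frac1{2n}\sum_{k\ne i}\sqrt{1+y_k^2}\big)$. On each hyperplane $x+Y_i$, the function $\mu_i$ is constant, and $\tau_i$ is bounded, Lipschitz, and nondecreasing. So $B_i$ is smooth and homogeneous, with $0\le B_i\le e^{10}\mu_i$.

For $j,k\ne i$, we have $\partial_k\tau_i\ge0$ and $|\partial_j\kappa|\le\kappa/(2n)$. Placing one derivative on each factor gives $|\partial_j\partial_kB_i|\le\partial_kB_i/(2n)$. Using $2|u_ju_k|\le u_j^2+u_k^2$, we obtain
\begin{equation}\label{eq:offset}
Q_{B_i}(u)\le-\frac12\sum_{k\ne i}(\partial_kB_i)\,u_k^2\qquad\text{whenever }u_i=0.
\end{equation}
By~\eqref{eq:shift}, each $B_i$ is concave.

At the point $x$, choose $i$ with $\mu_i(x)$ largest, so that $\sigma(x)\le\mu_i(x)$. By~\eqref{eq:lip}, we have $\tau_i=\sigma\ge e^{-9}\sigma(x)$ on the part of $x+Y_i$ that lies in $x+[-9,9]^n$. For $k\ne i$, this set contains $N_k$ simplices of volume $\eps^{n-1}/(n-1)!$ on which $\partial_k\tau_i=\sigma$. Since $\kappa\ge c$ on $Y_i\cap[-9,9]^n$,
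\[
\partial_kB_i(x)\ge c\,\eps^{n-1}N_k\,\sigma(x).
\]
Together with~\eqref{eq:created} and~\eqref{eq:offset}, this shows that
\[
h=\theta+C\eps^{1-n}\sum_jB_j
\]
has $Q_h(u)\le0$ at $x$ whenever $u_i=0$, once $C$ is large enough. By~\eqref{eq:shift}, the same holds for all $u$. So $h$ and $h+\sigma$ are concave on $\reals^n_{++}$. A nonnegative concave function on $\reals^n_{++}$ is nondecreasing, so $h$ is a correction. Finally, $\mu_j(q)=\sigma(q)$ gives $h(q)\le C\eps^{1-n}\sigma(q)$. This proves~\eqref{eq:unbounded}, and with it Theorem~\ref{thm:main}(a).

\subsection{Replication costs: lower bound}\label{sec:lower}
We turn to Theorem~\ref{thm:main}(b). The idea is that a zigzag exercise boundary in two prices costs about $1/\eps$. Each further price can select among about $1/\eps$ copies of the previous construction, placed at very different scales, and the pool has to pay for all of them.

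\paragraph{Easy cases.}
If $n=1$ or $\eps>1/16$, then $K\le16^{n-1}$. Take any $p\in D$ and the payoff $f(q)=\ind\{q_1>p_1\}$, which has $f(p)=0$ and $H_f(p)=1$. Replication forces $V(tp)\ge1$ for $t$ slightly above $1$, so $V(p)\ge1$ by continuity.

From now on, $n\ge2$ and $\eps\le1/16$. Let $m$ be the power of two with $1/(32\eps)<m\le1/(16\eps)$, and let $z_j=1+j/(2m)$ for $|j|\le m$. These numbers lie in $[1/2,3/2]$, and
\begin{equation}\label{eq:ratio}
z_{j+1}/z_j\ge1+16\eps/3\ge e^{2\eps}.
\end{equation}

\paragraph{Labeled sets.}
Let $d\ge2$, let $1\le M\le m^{d-2}$ be a power of two, and put $\gamma=8^{-M}$. We claim there are a finite set $A\subseteq[4\gamma,3/2]^d$ containing $\ones$, and labels $\lambda:A\to\{1,e^{2\eps}\}$ with $\lambda(\ones)=1$, with the following two properties.
\begin{enumerate}
\item[(i)] For all distinct $a,a'\in A$, we have $\max_ia_i/a_i'\ge e^{2\eps}$.
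\item[(ii)] If $V_1,V_2$ are concave and nondecreasing on $\reals^d_{++}$, and $\lambda\le V_1-V_2\le e^\eps\lambda$ on $A$, then $W=V_1+V_2$ satisfies
\[
W(\ones)-W(\gamma\ones)\ge2^{2-d}\eps m^2M.
\]
\end{enumerate}
The proof is by induction on $d$.

\paragraph{Two assets.}
Here $M=1$ and $\gamma=1/8$. Take the points $a^j=(z_j,z_{-j})$ for $|j|\le m$, with label $1$ for even $j$ and $e^{2\eps}$ for odd $j$. Property (i) follows from~\eqref{eq:ratio}.

These points are equally spaced on a line. Along them, the second differences of $V_1-V_2$ have absolute value at least $2(e^{2\eps}-e^\eps)\ge2\eps$. Those of $V_1$ and of $V_2$ are nonpositive, so those of $W$ are at most $-2\eps$. The sequence $W(a^j)+\eps j^2$ is therefore concave, and
\[
W(\ones)\ge\tfrac12\big(W(a^m)+W(a^{-m})\big)+\eps m^2\ge W(\gamma\ones)+\eps m^2.
\]

\paragraph{Adding an asset.}
Any power of two between $1$ and $m^{d-1}$ can be written as $kM$, with powers of two $1\le k\le m$ and $1\le M\le m^{d-2}$. Let $A$, $\lambda$, $\gamma$ be given by the claim for $d$ and $M$, and let $\Delta$ be the right side of the bound in (ii). Define
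\[
A'=\{(z_j,\gamma^ja)\mid0\le j<k,\ a\in A\}\subseteq[4\gamma^k,3/2]^{d+1},
\]
and give $(z_j,\gamma^ja)$ the label $\lambda(a)$. Note that $\gamma^k=8^{-kM}$.

Points with the same $j$ inherit (i). If $j<j'$, a point of copy $j'$ exceeds a point of copy $j$ by a factor of at least $e^{2\eps}$ in the first coordinate. In the last coordinate, the point of copy $j$ is at least $4\gamma^{j+1}$ and the point of copy $j'$ is at most $\frac32\gamma^{j+1}$. Since $8/3\ge e^{2\eps}$, property (i) holds in both orders.

For (ii), apply the induction hypothesis to the functions $y\mapsto V_1(z_j,\gamma^jy)$ and $y\mapsto V_2(z_j,\gamma^jy)$. Writing
\[
\varphi_j(z)=W(z,\gamma^j\ones)-W(1/2,\gamma^k\ones),\qquad0\le j\le k,
\]
we get $\varphi_j(z_j)\ge\Delta+\varphi_{j+1}(z_j)$ for $j<k$. Each $\varphi_j$ is concave with $\varphi_j(1/2)\ge0$, so $\varphi_j(z)/(z-1/2)$ is nonincreasing for $z>1/2$. Since $z_j-1/2\le1$,
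\[
\frac{\varphi_j(z_j)}{z_j-1/2}\ge\Delta+\frac{\varphi_{j+1}(z_j)}{z_j-1/2}\ge\Delta+\frac{\varphi_{j+1}(z_{j+1})}{z_{j+1}-1/2}.
\]
Summing over $j<k$ and using $\varphi_k(z_k)\ge0$ gives $2\varphi_0(1)\ge k\Delta$. By monotonicity, $W(\ones)-W(\gamma^k\ones)\ge\varphi_0(1)\ge k\Delta/2$. This completes the induction.

\paragraph{The payoff.}
Take $d=n$, and let $M$ be the largest power of two not exceeding $\min\{L/3,m^{n-2}\}$. Then $1/\gamma<e^{3M}\le\beta/\alpha$. After a common change of units for the risky assets, we may assume that $[2\gamma,2]\subseteq(\alpha,\beta)$. Define
\[
\sigma(p)=\max_{a\in A}\ \lambda(a)\min_i\,p_i/a_i,\qquad f=\ind\{\sigma>1\}.
\]
Property (i) gives $\sigma=\lambda$ on $A$. In particular, $f(\ones)=0$ and $H_f(\ones)=\sigma(\ones)=1$.

Suppose a CFMM replicates $f$ with tolerance $\eps$ on $D$. For $a\in A$ and $1\le s\le2$, the price $a/s$ lies in $D$, so
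\[
\ind\{s<\lambda(a)\}\le R_0(a/s)\le\ind\{s\le e^\eps\lambda(a)\}.
\]
Integrating over $s$ and using~\eqref{eq:ray},
\[
\lambda(a)\le1+2V(a/2)-V(a)\le e^\eps\lambda(a).
\]
So (ii) applies to $V_1(p)=1+2V(p/2)$ and $V_2=V$. Since $V$ is nonnegative and nondecreasing,
\[
3V(\ones)\ge W(\ones)-W(\gamma\ones)\ge2^{2-n}\eps m^2M\ge c\min\{L/\eps,\ \eps^{1-n}\}.
\]
This proves Theorem~\ref{thm:main}(b).

\section{Examples}\label{sec:examples}
Many familiar payoffs need no tolerance and are far cheaper than the worst case.

\subsection{Basket and worst-of cash-or-nothing calls}
Fix $a\in\reals^n_{++}$. The payoffs $\ind\{a^Tp>1\}$ and $\ind\{p_i>a_i\text{ for all }i\}$ are quasiconcave. By Theorem~\ref{thm:exact}, their cheapest portfolio values are $\min\{1,a^Tp\}$ and $\min\{1,p_1/a_1,\dots,p_n/a_n\}$.

\paragraph{Trading functions.}
These are the values of the CFMMs with trading functions
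\[
R_0+\min_iR_i/a_i-1\qquad\text{and}\qquad R_0+a^TR-1,
\]
respectively. For $n=1$, both reduce to the linear market maker that~\cite{AEC21} obtains for a cash-or-nothing call.

\subsection{Best-of capped call}
For $0<k_0<k_1$, let $f(p)=\min\{(\max_ip_i-k_0)_+,\ k_1-k_0\}$. This payoff is not quasiconcave when $n\ge2$. It is the integral of $\ind\{\max_ip_i>k\}$ over $k_0\le k\le k_1$, and $\ones^Tp-\max_ip_i$ is a correction for $\max_ip_i$. Integrating~\eqref{eq:digital} shows that $f$ is replicated exactly at all prices with
\[
V(p)=V_f(p)+\log(k_1/k_0)\,\big(\ones^Tp-\max_ip_i\big).
\]
The second term is the capital used to make a market between the risky assets.

\subsection{Constant proportion portfolios}
Let $f(p)=\prod_{i=1}^np_i^{w_i}$, where $w_0,\dots,w_n$ are positive and sum to one. This payoff is quasiconcave, and $V_f=f/w_0$. The cheapest pool keeps a fraction $w_0$ of its value in the num\'eraire and a fraction $w_i$ in asset $i$, so it is the usual constant mean market maker. Here $H_f$ is infinite, so this example is covered at all prices by Theorem~\ref{thm:exact} but not by Theorem~\ref{thm:main}.

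\section{Further discussion}\label{sec:discussion}

\paragraph{Piecewise linear payoffs.}
Differences of convex functions are closed under linear combinations, maxima, and minima~\cite{Har59}. Theorem~\ref{thm:exact}(c) therefore covers every monotonic payoff built from finitely many affine functions by these operations. For bounded prices that are bounded away from zero, all such payoffs can be replicated exactly.

\paragraph{Imperfect arbitrage.}
Suppose frictions leave the pool at a minimizer for some price $q\in D$ with $e^{-\eta}p\le q\le e^\eta p$, where $p$ is the market price. Monotonicity then gives $f^-(e^{-\eta}p)\le R_0\le f^+(e^{\eps+\eta}p)$. The tolerance is thus an error of the same kind as the one that frictions already cause for a single asset.

\paragraph{Limitations.}
As in~\cite{AEC21}, we read the reserves after arbitrage, and we do not model a claim holder who trades against the pool just before redeeming. We make no claim that~\eqref{eq:psi} is cheap to evaluate for a general payoff. The bounds in Theorem~\ref{thm:main} match in $\eps$ and $L$, but we have not determined how the best constants depend on $n$.

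\section{Conclusion}
Replication by the num\'eraire reserve of a CFMM extends from one price to any number of prices, under an integrability condition and with an arbitrarily small price tolerance. For fixed $n$, the worst-case capital is of order $\min\{L/\eps,\eps^{1-n}\}$ times the one-asset benchmark. Open questions include the sharp dependence on $n$, and how much of this capital a pool can recover through fees.

\appendix

\section{Exact replication}\label{app:exact}
We prove the four parts of Theorem~\ref{thm:exact} in order.

\paragraph{Cheapest CFMM.}
The argument is the usual construction of a least concave function as a supremum over martingales. Suppose a CFMM replicates $f$ exactly on $\reals^n_{++}$. Then $R_0(p/s)=f(p/s)$ for all but countably many $s$. Taking $b=1$ and $a\downarrow0$ in~\eqref{eq:ray} shows that $V_f$ is finite and that
\[
h(p)=V(p)-V_f(p)=\lim_{a\downarrow0}aV(p/a)
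\]
is nonnegative and homogeneous. For each $s>0$, the function $sV_f(p/s)+h(p)=sV(p/s)$ is concave in $p$. By Jensen's inequality, the $k$th term of~\eqref{eq:hstar} has expectation at most $\mathbf{E}\,h(P_k)-\mathbf{E}\,h(P_{k+1})$. Summing gives $h^\star\le h$, so $h^\star$ is finite and $V\ge V_f+h^\star$.

Conversely, suppose $V_f$ and $h^\star$ are finite. Taking $N=0$ shows that $h^\star\ge0$. Scaling all $P_k$ and $s_k$ by a common factor shows that $h^\star$ is homogeneous. Let $p=tp'+(1-t)p''$ with $0<t<1$. Consider martingales that first move to $p'$ or $p''$ with probabilities $t$ and $1-t$, with $s_0=1$, and then continue nearly optimally. They give
\[
h^\star(p)\ge t\,(V_f+h^\star)(p')+(1-t)\,(V_f+h^\star)(p'')-V_f(p).
\]
So $V_f+h^\star$ is concave. It is nonnegative on $\reals^n_{++}$, hence nondecreasing, and~\eqref{eq:psi} gives the required CFMM.

\paragraph{Quasiconcave payoffs.}
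For $r>0$, the set $\{f>r\}$ is convex and upward closed. If it is nonempty, then
\[
\int_0^1\ind\{f(p/s)>r\}\,ds=\sup\,\{s\in(0,1]\mid f(p/s)>r\}.
\]
This is concave in $p$, because the constraints define a convex set of pairs $(p,s)$. Integrating over $r$ shows that $V_f$ is concave. So~\eqref{eq:psi} applies with $V=V_f$, and part (a) gives $h^\star=0$.

\paragraph{Differences of convex functions.}
Let $f=f_1-f_2$ with $f_1,f_2$ convex. Put $a=1/(n\beta)$, $b=1/(n\alpha)$, and $\delta=\alpha/(n\beta)$. For $s\in[a,b]$ and $y\in[\delta,1]^n$, define
\[
U(s,y)=\int_a^sf(y/r)\,dr-\int_a^bf_1(y/r)\,dr-\frac{J}{2\delta}\|y\|_2^2,
\]
where $J$ is a Lipschitz constant for $f$ on a compact neighborhood, in $\reals^n_{++}$, of the points $y/r$ that appear. We claim that $U$ is concave. Mollifying $f_1$ and $f_2$ with the same narrow kernel preserves their convexity, the monotonicity of $f$, and the constant $J$ at these points. So we may assume they are smooth.

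The two integrals together equal $-\int_a^sf_2(y/r)\,dr-\int_s^bf_1(y/r)\,dr$, which is concave in $y$. Also $\partial U/\partial s=f(y/s)$. Let $\xi=\nabla f(y/s)$, so that $0\le\xi_i\le J$. The second derivative of $U$ in the direction $(st,v)$ is then at most
\[
\sum_i\xi_i\,(2tv_i-t^2y_i)-\frac J\delta\|v\|_2^2\le\sum_i\frac{\xi_iv_i^2}{y_i}-\frac J\delta\|v\|_2^2\le0,
\]
which proves the claim.

For $p\in(\alpha,\beta)^n$, let $\nu=\ones^Tp$ and $V(p)=\nu\,U(1/\nu,p/\nu)+J'\nu$. The first term is the perspective of $U$ composed with an affine map, so it is concave. It is also Lipschitz, so $V$ is nondecreasing when $J'$ is large. For $s$ near $1$,
\[
sV(p/s)-V(p)=\nu\int_{1/\nu}^{s/\nu}f\big(p/(\nu r)\big)\,dr=\int_1^sf(p/r)\,dr.
\]
This is~\eqref{eq:local}, so~\eqref{eq:psi} replicates $f$ exactly on $(\alpha,\beta)^n$.

\paragraph{A payoff with no exact replication.}
Let $\zeta(z)$ be half the distance from $z$ to the set $\{0,1/2,1/4,1/8,\dots\}$, and define
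\[
\sigma(p)=\max_{|z|\le1/2}\,(1+\zeta(z))\min\Big\{\frac{p_1}{1+z},\frac{p_2}{1-z}\Big\},\qquad f=\ind\{\sigma>1\}.
\]
Let $p(t)=(1+t,1-t,1,\dots,1)$ for $|t|<1/2$. At $p(t)$, the minimum above is at most $1-\frac23|z-t|$, and it equals $1$ when $z=t$. Since $\zeta$ is nonnegative and $\frac12$-Lipschitz, it follows that $\sigma(p(t))=1+\zeta(t)<2$.

The prices $p(t)/s$ with $1\le s\le2$ lie in $(1/4,2)^n$. If a CFMM replicated $f$ exactly on this set, then~\eqref{eq:ray} would give
\[
2V(p(t)/2)-V(p(t))=\zeta(t).
\]
The left side is a difference of concave functions on $(-1/2,1/2)$, so its right derivative has bounded variation near $0$. The slope of $\zeta$ alternates between $1/2$ and $-1/2$ infinitely often there, which is a contradiction.

\end{document}
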